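# To Each Her Own Coin: Gaussian Noise via Bounded Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ participants generate the noise for a private sum by adding independent random values, and that each value is checked to lie in $[0,1]$ to limit the harm a faulty participant can do. We determine how nearly Gaussian the total can be. Write the target variance as $\sigma^2=n/\rho$, and let $H_m=1+1/2+\dots+1/m$. If $\rho$ is fixed and lies strictly between $4H_m$ and $4H_{m+1}$, the best possible statistical distance is $\Theta(n^{-m})$. The first threshold, $\rho=4$, is the Binomial noise of Dwork, Kenthapadi, McSherry, Mironov and Naor. For a distance $\delta$ with $\log\sigma\ll\log(1/\delta)\ll\sigma^2$, we find the least possible $\rho$ up to an additive $o(1)$. It is at most $4\log\log(1/\delta)$, whereas identically distributed contributions need $\rho=\Omega(\log(1/\delta)/\log n)$.

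The lower bound rests on a fact that may be useful elsewhere: the cumulant sequence of any $[0,1]$-valued random variable is an average of cumulant sequences of biased coins. Every linear inequality among cumulants that holds for coins therefore holds for all such variables.

## 1 Introduction

There are two standard ways to add Gaussian noise to a sum without a trusted server. The participants may sample the noise jointly inside a secure computation [5, 4, 6], or each may sample a small piece locally and add it to her own summand [1, 10]. Dwork, Kenthapadi, McSherry, Mironov and Naor [5] pointed out the weakness of local Gaussians: they are unbounded, so a faulty participant can use hers to ruin the answer. Their protocol instead adds up unbiased coins, each verified to be 0 or 1. This limits everyone's influence, but the noise is now Binomial, at distance $\Theta(1/n)$ from the discrete Gaussian [3].

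Binomial noise is private in its own right. However, an error of $1/n$ is too large for the protocol to count, by cryptographic standards, as an implementation of the Gaussian mechanism. We ask how much of this error is forced by the range check. *How close to a Gaussian can a sum of $n$ independent, range-checked contributions be?*

Choose units so that the permitted range is $[0,1]$, and let the desired noise have variance $\sigma^2$ in these units. The figure of merit is

$$\rho=n/\sigma^2 .$$

Through her noise, one participant can move the answer by at most $\sqrt{\rho/n}$ standard deviations, so we want $\rho$ small. Unbiased coins have $\rho=4$. For the discrete Gaussian, it turns out that we need only give different participants different coins.

**Structure of the Protocol**

1. **Assign Biases:** Participant $i$ is given a bias $p_i$.
2. **Share:** She flips a coin of bias $p_i$ and shares it out along with her summand. Summands are scaled by a public integer, so that $\sigma$ is the required noise level.
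3. **Verify:** The shared values are checked as in [5].
4. **Reconstruct:** The total is opened and the mean of the noise is subtracted.

For example, if half the participants use the bias $(1-\sqrt{1/3})/2$ and half use $(1+\sqrt{1/3})/2$, then $\rho=6$ and the error is $O(n^{-2})$. The biases $(1-\sqrt{3/5})/2$, $1/2$ and $(1+\sqrt{3/5})/2$, in proportions $25:16:25$, give $\rho=22/3$ and error $O(n^{-3})$.

We show that this pattern continues, with thresholds $4H_m=4,\ 6,\ 22/3,\ 25/3,\dots$, and that no other independent contributions in $[0,1]$ can lower any threshold. For fixed $\rho\in(4H_m,4H_{m+1})$ the optimal distance is $\Theta(n^{-m})$. Our bounds are uniform in $m$. They show that to reach distance $e^{-L}$, where $\log\sigma\ll L\ll\sigma^2$, the least possible value is

$$\rho=4\log\frac{L}{\log(\sigma^2/L)}+4\gamma+o(1),$$

with $\gamma$ denoting Euler's constant. Both results hold for the discrete and for the continuous Gaussian.

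The earlier methods known to us need much larger $\rho$. Truncating local Gaussians gives $\rho=O(L+\log n)$. Jacobi's triple product writes the discrete Gaussian as a difference of two infinite sums of coins (see Kemp [12]), and truncating these gives $\rho=O(L+\log\sigma)$. Matching Gaussian moments summand by summand accelerates the central limit theorem [14, 9], but error $n^{-m}$ then takes $\rho$ of order $m$. We show that identically distributed contributions cannot avoid this linear cost. Klartag and Sodin [13] showed that unequal weights improve the Berry–Esseen rate to $1/n$. In the other direction, the reverse Berry–Esseen inequality of Hall and Barbour [7] has a correction term of order at least $1/n$, so it does not reach the accuracies studied here.

Our construction starts from the triple product, whose coins are evenly spaced in log-odds. We compress that family by Gauss quadrature, and use a theorem of Kane [11] to make the numbers of coins integral.

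Section 2 collects the tools. Section 3 reduces arbitrary contributions to coins. Sections 4 and 5 give the construction and the lower bounds, and Section 6 treats faulty participants and other noise distributions.

## 2 Analytic and Other Tools

**Model.** *Contributions* are independent random variables $X_1,\dots,X_n$ with values in $[0,1]$, and $S$ is their sum. A *coin* of bias $p$ equals 1 with probability $p$ and 0 otherwise. A *$\sigma$-Gaussian* is either the continuous law $N(\mu,\sigma^2)$ or the discrete law on $\mathbb Z$ with masses proportional to $\exp(-(x-\mu)^2/2\sigma^2)$. The center $\mu$ is arbitrary, and $\sigma\ge1$. Distance means statistical (total variation) distance. Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line.

Put $\psi(t)=e^{-\sigma^2t^2/2}$. By Poisson summation, a $\sigma$-Gaussian $Y$ of either kind satisfies

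$$\mathbb E\,e^{it(Y-\mu)}=\psi(t)+O(e^{-\sigma^2})\qquad(|t|\le\pi),\tag{1}$$

and the same estimate holds for the first derivatives.

**Polynomials.** We use three classical inequalities for a polynomial $g$ of degree at most $D$ (see [15]). Throughout, $p=(1+\cos\theta)/2$.

- (Zygmund) $\int_0^1|g'|\,dp\le D\int_0^\pi|g|\,d\theta$.
- (Nikolskii) $\max_{[0,1]}|g|\le(D+1)^2\int_0^1|g|\,dp$.
- (Bernstein) If $|g|\le1$ on $[-1,1]$, then $|g|\le3^D$ on the unit disc. Hence every coefficient is at most $3^D$ in modulus.

We also need the following case of [11, Proposition 20].

**Theorem 1 (Kane).** *Let $\nu$ be a probability measure on $[0,1]$ and let $D\ge1$. Suppose that $\int_0^1|g'|\,dp\le K\int g\,d\nu$ for every polynomial $g$ of degree at most $D$ that is nonnegative on $[0,1]$. Then for every integer $N>K/2$ there are $p_1,\dots,p_N\in[0,1]$ with $\frac1N\sum_jg(p_j)=\int g\,d\nu$ for all $g$ of degree at most $D$.*

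### 2.1 Coins and Legendre Polynomials

For a bounded variable $X$, write $f_X(\zeta)=\log\mathbb E\,e^{\zeta X}=\sum_r\kappa_r(X)\zeta^r/r!$. The cumulants $\kappa_r$ add over independent summands. For a coin of bias $p$ we write $f_p$ and $\kappa_r(p)$, and we set $u=p(1-p)$. Then

$$\kappa_1(p)=p,\qquad\kappa_{r+1}(p)=u\,\kappa_r'(p).$$

Thus $\kappa_r(p)$ is a polynomial of degree exactly $r$. For $r\ge2$ it is divisible by $u$, satisfies $\kappa_r(1-p)=(-1)^r\kappa_r(p)$, and has

$$\int_0^1\kappa_r(p)\,\frac{dp}{u}=\kappa_{r-1}(1)-\kappa_{r-1}(0)=\begin{cases}1,&r=2,\\0,&r\ge3.\end{cases}\tag{2}$$

So a population of coins with density $dp/u$ has Gaussian cumulants. This is the continuous form of the triple product. The population is infinite, and we now replace it with a finite one.

Let $P_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized by $P_k(1)=1$. Gauss quadrature assigns positive weights $w_i$ to its zeros $z_i$, symmetrically about $1/2$, and integrates polynomials of degree at most $2k-1$ exactly. Define a measure $\lambda_k$ by

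$$\lambda_k(g)=\sum_{i=1}^k\frac{w_i}{z_i(1-z_i)}\,g(z_i).$$

**Lemma 1.** *We have $\lambda_k(\kappa_2)=1$, $\lambda_k(\kappa_r)=0$ for $3\le r\le2k+1$, and $\lambda_k(1)=4H_k$.*

*Proof.* The first two claims follow from (2), since $\kappa_r/u$ has degree $r-2$. By symmetry, and because $P_k(z_i)=0$,

$$\lambda_k(1)=2\sum_iw_i\frac{1-P_k(z_i)}{1-z_i}=2\int_0^1\frac{1-P_k(p)}{1-p}\,dp.$$

The Christoffel–Darboux formula gives $(P_{j-1}-P_j)/(1-p)=\frac2j\sum_{l<j}(2l+1)P_l$, whose integral is $2/j$. Sum over $1\le j\le k$. □

### 2.2 From Small Values to Small Coefficients

**Lemma 2.** *Let $F(z)=\sum_kF_kz^k$ be analytic with $|F|\le B$ on the unit disc. Suppose that $|F|\le\varepsilon$ on $[-a,a]$, where $0<a\le1/2$. Then for all integers $0\le k\le d$,*

$$|F_k|\le9^d\left(\varepsilon a^{-d}+2Ba^{d+1}\right).$$

*Proof.* All coefficients are at most $B$ in modulus. So the Taylor polynomial of degree $2d$ is bounded by $\varepsilon+2Ba^{2d+1}$ on $[-a,a]$. Bernstein's inequality gives $|F_k|a^k\le9^d(\varepsilon+2Ba^{2d+1})$. □

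## 3 Reducing Bounded Contributions to Coins

Coins are extremal among $[0,1]$-valued variables for expectations of convex functions [8]. Cumulants are not expectations of any function, so a different argument is needed. We use an integral representation of Nevanlinna–Pick type, a technique familiar from the theory of generalized gamma convolutions [2].

**Theorem 2.** *For every $[0,1]$-valued random variable $X$ there is a probability measure $\nu_X$ on $[0,1]$ such that*

$$\kappa_r(X)=\int\kappa_r(p)\,d\nu_X(p)\qquad\text{for all }r\ge1.$$

*Proof.* Cumulants are continuous under weak convergence on $[0,1]$, and the probability measures on $[0,1]$ form a weakly compact set. We may therefore assume that $X$ has finite support, containing 0, 1 and an interior point.

Let $M(\zeta)=\mathbb E\,e^{\zeta X}$. For $0<y\le\pi$ we have $\operatorname{Im}M(x+iy)=\mathbb E\,e^{xX}\sin(yX)>0$. So $M$ has no zero in the strip $|\operatorname{Im}\zeta|\le\pi$. In this strip $f_X'=M'/M$ tends uniformly to 0 as $\operatorname{Re}\zeta\to-\infty$, and to 1 as $\operatorname{Re}\zeta\to+\infty$.

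Set $w(x)=\frac1\pi\operatorname{Im}f_X'(x+i\pi)$, and let $X'$ be an independent copy of $X$. Writing $M'/M=M'\overline M/|M|^2$ and symmetrizing gives

$$w(x)=\frac{\mathbb E\left[(X-X')\sin(\pi(X-X'))\,e^{x(X+X')}\right]}{2\pi\,|M(x+i\pi)|^2}\ge0.$$

This is where the range check is used: $|X-X'|\le1$.

The function $\Phi(z)=f_X'(\log z)$ is bounded and analytic off $(-\infty,0]$, and tends to 1 at infinity. It extends continuously to each side of the cut, with conjugate values. Cauchy's formula on a keyhole contour gives, for $z>0$,

$$\Phi(z)=1-\int_{\mathbb R}\frac{e^x}{e^x+z}\,w(x)\,dx.$$

As $z\downarrow0$ the left side tends to 0, so $\int w=1$ by monotone convergence. Therefore

$$f_X'(\zeta)=\int_{\mathbb R}\frac{e^\zeta}{e^x+e^\zeta}\,w(x)\,dx.$$

The kernel is $f_p'(\zeta)$ for $p=1/(1+e^x)$. Let $\nu_X$ be the image of $w(x)\,dx$ under this substitution, and compare Taylor coefficients at 0. □

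We record two consequences. First, the contour argument applies directly to a uniform variable $U$ on $[0,1]$, for which $\Phi(z)=z/(z-1)-1/\log z$. It gives $w(x)=1/(x^2+\pi^2)$, so

$$d\nu_U\le dp/(\pi^2u).\tag{3}$$

Second, $f_p''(\zeta)=u/\big((1-p)e^{-\zeta/2}+pe^{\zeta/2}\big)^2$. For $|\zeta|\le1$, the quantity being squared has real part at least $e^{-1/2}\cos(1/2)>1/2$. Since $f_X=\int f_p\,d\nu_X$, the function $f_S$ is analytic on the unit disc for every sum of contributions, and

$$|f_S''(\zeta)|\le4\operatorname{Var}S\qquad(|\zeta|\le1).\tag{4}$$

The thresholds come from the following inequality.

**Corollary 1.** *For each $k\ge1$ there are numbers $b_4,b_6,\dots,b_{2k}$, with $|b_r|\le C^k/r!$, such that every sum of $n$ contributions satisfies*

$$4H_k\operatorname{Var}S+\sum_{r=4,6,\dots,2k}b_r\kappa_r(S)\le n.$$

*Proof.* The polynomial $1-P_k^2$ vanishes at 0 and 1 and is symmetric about $1/2$. Hence $1-P_k^2=\sum_{r=2,4,\dots,2k}b_r\kappa_r(p)$. Applying $\lambda_k$, which is supported on the zeros of $P_k$, gives $b_2=4H_k$. By Theorem 2,

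$$\sum_rb_r\kappa_r(X_j)=\int(1-P_k^2)\,d\nu_{X_j}\le1.$$

Summing over $j$ proves the inequality.

To bound $b_r$, compare coefficients in $\log(1+pz)=\sum_r\kappa_r(p)\log^r(1+z)/r!$. On $|z|=1/2$ we have $|\log(1+z)|<1$. So the coefficient of $\kappa_r$ in the expansion of $p^j$ is at most $j2^j/r!$ in modulus. The monomial coefficients of $1-P_k^2$ are at most $C^k$ in modulus, and the bound follows. □

For $k=1$ this is the familiar $\operatorname{Var}S\le n/4$. For $k=2$ it reads $\kappa_2(S)+\kappa_4(S)\le n/6$. In general, the cumulants of orders $4,\dots,2k$ can all vanish only if $n\ge4H_k\operatorname{Var}S$.

## 4 Generating Gaussian Noise

If participants came in fractional numbers, we would assign biases according to $\sigma^2\lambda_m$. By Lemma 1 this takes $4H_m\sigma^2$ participants and cancels the cumulants of orders $3,\dots,2m+1$. Rounding the numbers would spoil the cancellation. We instead generate a small part of the variance with the finer measure $\lambda_{2m+1}$, which leaves enough freedom to find an exact solution.

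**Theorem 3.** *There is a constant $C$ with the following property. Let $m\ge1$ be an integer, let $\sigma^2\ge Cm$, and let*

$$n\ge4H_m\sigma^2+Cm.$$

*Then there are $n$ coins whose sum is within $(Cm/\sigma^2)^m$ of a discrete $\sigma$-Gaussian. There are also $n$ contributions whose sum is within the same distance of a continuous $\sigma$-Gaussian.*

The proof occupies the rest of this section.

### 4.1 Choosing the Biases

Call a polynomial *admissible* if it has degree at most $2m+1$ and is nonnegative on $[0,1]$.

**Lemma 3.** *Every admissible $g$ satisfies*

$$\int_0^\pi g\,d\theta\le\lambda_{2m+1}(g)\qquad\text{and}\qquad\nu_U(g)\le C_1\lambda_{2m+1}(g),$$

*where $C_1$ is an absolute constant.*

*Proof.* For $1\le k\le m+1$, the function $q_k=\sin^2(k\theta)/u$ is a polynomial in $p$ of degree $2k-2$, and $0\le q_k\le1/u$. The product $gq_k$ has degree at most $4m+1$, so the Gauss rule with $2m+1$ nodes integrates it exactly. Since $u=(\sin^2\theta)/4$,

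$$\lambda_{2m+1}(g)\ge\int_0^1gq_k\,dp=\int_0^\pi g\,\frac{1-\cos2k\theta}{\sin\theta}\,d\theta.\tag{5}$$

Take $k=m+1$ and use $\sin\theta\le1$. As $g$ is orthogonal to $\cos((2m+2)\theta)$, the first claim follows.

For the second, let $A$ be the set where $\theta$ is within $1/(m+1)$ of 0 or $\pi$. On $A$ we have $q_{m+1}\ge cm^2$. Nikolskii's inequality for $gq_{m+1}$, together with (5), gives $g\le C\lambda_{2m+1}(g)$ on $A$. This bounds the integral over $A$, because $\nu_U$ has mass 1.

Off $A$ we have $|\sin((m+1)\theta)|\le0.9\,(m+1)\sin\theta$. Summing a geometric series, we see that the average of $\sin^2k\theta$ over $1\le k\le m+1$ is at least $1/20$ there. Averaging (5) over $k$ gives $\int_{[0,1]\setminus A}g\,dp/u\le20\lambda_{2m+1}(g)$. Now apply (3). □

**Lemma 4.** *Let $\ell$ be a linear functional on polynomials of degree at most $2m+1$, with $\ell(1)=N$ an integer. Suppose that $\ell(g)\ge(m+1)\lambda_{2m+1}(g)$ for all admissible $g$. Then there are $N$ coins whose sum has cumulants $\ell(\kappa_r)$ for $1\le r\le2m+1$.*

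*Proof.* Since $\ell$ is nonnegative on admissible polynomials, it is represented by a positive measure on $[0,1]$, by the Riesz extension and representation theorems. For admissible $g$, Zygmund's inequality and Lemma 3 give

$$\int_0^1|g'|\,dp\le(2m+1)\lambda_{2m+1}(g)\le\frac{2m+1}{m+1}\,\ell(g).$$

So Theorem 1 applies to $\ell/N$ with $K<2N$. Use the resulting points as biases. □

For a parameter $s$ with $s\le\sigma^2$ and $n\ge4H_m\sigma^2+4s$, put

$$\ell_s(g)=(\sigma^2-s)\lambda_m(g)+s\lambda_{2m+1}(g)+\beta\,\frac{g(0)+g(1)}2,$$

with $\beta$ chosen so that $\ell_s(1)=n$. Since $H_{2m+1}-H_m\le1$, we have $\beta\ge0$. By symmetry and Lemma 1,

$$\ell_s(\kappa_1)=n/2,\qquad\ell_s(\kappa_2)=\sigma^2,\qquad\ell_s(\kappa_r)=0\quad(3\le r\le2m+1).$$

For the discrete Gaussian, take $s=m+1$ and apply Lemma 4 to $\ell_s$. This needs only

$$\sigma^2\ge m+1\qquad\text{and}\qquad n\ge4H_m\sigma^2+4(m+1).\tag{6}$$

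For the continuous Gaussian, let $J=2m+3$ participants contribute uniform variables. Take $s=m+1+C_1J$. By Lemma 3, the functional $\ell_s-J\nu_U$ satisfies the hypothesis of Lemma 4, which supplies coins for the other $n-J$ participants.

In both cases $S$ has variance $\sigma^2$, and its cumulants of orders $3,\dots,2m+1$ vanish.

### 4.2 Statistical Distance: The Details

**Lemma 5.** *Let $S$ have mean $\mu$, variance $\sigma^2\ge1$, and vanishing cumulants of orders $3,\dots,2m+1$. If $S$ is a sum of coins, it is within $(Cm/\sigma^2)^m$ of the discrete $\sigma$-Gaussian centered at $\mu$. If $S$ is a sum of coins and $J=2m+3$ uniform variables, and $\sigma^2\ge J$, it is within $(Cm/\sigma^2)^m$ of $N(\mu,\sigma^2)$.*

*Proof.* Let $h$ be the difference of the two mass functions or densities. Let $D$ be the difference of the characteristic functions, both centered at $\mu$. Cauchy–Schwarz with the weight $1+(x-\mu)^2/\sigma^2$, followed by Parseval's identity, gives

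$$\|h\|_1^2\le C\sigma\int\big(|D|+|D'|/\sigma\big)^2dt.\tag{7}$$

The integral is over $[-\pi,\pi]$ in the discrete case and over $\mathbb R$ in the continuous case. We must bound the right side by $(Cm/\sigma^2)^{2m}$.

Terms of size $O(\sigma^Ce^{-c\sigma^2})$ are harmless, since $e^{-y}\le(m/y)^m$ for $y>0$. By (1) we may therefore take $D=\varphi-\psi$, where $\varphi(t)=\mathbb E\,e^{it(S-\mu)}$, and we may ignore $\psi$ for $|t|\ge1$.

*Low frequencies.* The function $f_S''-\sigma^2$ vanishes to order $2m$ at 0. By (4) and the Schwarz lemma, it is bounded by $5\sigma^2|\zeta|^{2m}$ on the unit disc. Write $\varphi=\psi e^E$. For $|t|\le1$, integration gives

$$|E'|\le2\sigma^2|t|^{2m+1},\qquad|E|\le\tfrac5{12}\sigma^2|t|^{2m+2}.$$

Now $|D|\le|E|e^{|E|}\psi$ and $D'=-\sigma^2tD+\varphi E'$. With $\tau=\sigma t$, we obtain

$$|D|+|D'|/\sigma\le C\sigma^{-2m}(1+|\tau|)^{2m+3}e^{-\tau^2/12}.$$

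This range contributes at most $(Cm/\sigma^2)^{2m}$ to (7).

*High frequencies.* Put $y=|\sin(t/2)|$. The centered characteristic function of a coin has modulus $(1-4uy^2)^{1/2}\le e^{-2uy^2}$, and its derivative has modulus at most $2u$. The coins carry variance at least $\sigma^2/2$. The product $\varphi_0$ of their functions therefore satisfies

$$|\varphi_0|\le e^{-\sigma^2y^2},\qquad|\varphi_0'|\le4\sigma^2e^{-\sigma^2y^2}.$$

In the discrete case $y\ge\sin(1/2)$ for $1\le|t|\le\pi$, and we are done.

In the continuous case $\varphi=\varphi_0\cdot(2\sin(t/2)/t)^J$. For $|t|\ge1$,

$$|\varphi|+|\varphi'|/\sigma\le C^m\sigma t^{-2}\,y^{2m+2}e^{-\sigma^2y^2}\le\sigma t^{-2}(Cm/\sigma^2)^{m+1}.$$

The contribution to (7) is at most $\sigma^3(Cm/\sigma^2)^{2m+2}$, which is at most $(Cm/\sigma^2)^{2m}$ after enlarging $C$. □

This completes the proof of Theorem 3. Theorem 1 is proved topologically, so for general $m$ we obtain the existence of the exact biases but no algorithm for computing them. The examples in the Introduction are $\lambda_2$ and $\lambda_3$ themselves, to which Lemma 5 applies directly.

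## 5 Limits on Bounded Contributions

We now allow arbitrary contributions. The idea is that closeness to a Gaussian makes the cumulants in Corollary 1 too small to compensate for a shortage of participants.

**Theorem 4.** *There are constants $C,c>0$ with the following property. Let $m\ge1$ be an integer, let $\sigma^2\ge Cm$, and suppose that*

$$G:=4H_{m+1}\sigma^2-n\ge1.$$

*Then every sum of $n$ contributions is at distance at least $(G/\sigma^2)(cm/\sigma^2)^m$ from every $\sigma$-Gaussian, discrete or continuous.*

*Proof.* Let $\delta$ be the distance, and let $\varphi$ be the characteristic function of $S$. By (1),

$$\big||\varphi(t)|-\psi(t)\big|\le\delta':=2\delta+O(e^{-\sigma^2})\qquad(|t|\le1).\tag{8}$$

We first prove the bound for $\delta'$. Since $G/\sigma^2\le4H_{m+1}$, we may assume that $\delta'\le e^{-m/2}/2$. Define

$$F(t)=f_S(it)+f_S(-it)+\sigma^2t^2.$$

For real $t$ this equals $2\log(|\varphi|/\psi)$. Hence $|F|\le4e^{m/2}\delta'$ on $[-a,a]$, where $a=\sqrt m/\sigma$. On the unit disc, (4) gives $|F|\le n+\sigma^2=O(m\sigma^2)$.

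The Taylor coefficients are $F_2=\sigma^2-\operatorname{Var}S$ and, for even $r\ge4$, $F_r=\pm2\kappa_r(S)/r!$. Corollary 1 with $k=m+1$ therefore bounds $G$ by $e^{O(m)}\max_{r\le2m+2}|F_r|$. Lemma 2 with $d=2m+2$ now gives an absolute constant $C_2$ with

$$G\le C_2^m\left(\delta'a^{-2m-2}+\sigma^2a^{2m+3}\right).$$

The second term contributes $C_2^m\,m\,a^{2m+1}$. This is at most $1/2\le G/2$ once $\sigma^2/m$ exceeds a large enough constant. Thus

$$\delta'\ge\tfrac12\,G\,C_2^{-m}(m/\sigma^2)^{m+1}\ge(G/\sigma^2)(cm/\sigma^2)^m.$$

Enlarging the lower bound on $\sigma^2/m$ makes the term $O(e^{-\sigma^2})$ in (8) less than half of this. Decreasing $c$ finishes the proof. □

### 5.1 The Optimal Trade-Off

Both corollaries hold for either kind of $\sigma$-Gaussian.

**Corollary 2.** *Fix $m\ge1$ and $\rho\in(4H_m,4H_{m+1})$, and let $\sigma^2=n/\rho$. As $n\to\infty$, the infimum of the distance between a sum of $n$ contributions and a $\sigma$-Gaussian is $\Theta(n^{-m})$, with constants depending on $\rho$.*

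*Proof.* Apply Theorems 3 and 4, noting that $G/\sigma^2=4H_{m+1}-\rho$. □

**Corollary 3.** *Let $\sigma\to\infty$, with $L/\log\sigma\to\infty$ and $\sigma^2/L\to\infty$. The least $n$ for which a sum of $n$ contributions can be within $e^{-L}$ of a $\sigma$-Gaussian satisfies*

$$\frac n{\sigma^2}=4\log\frac L{\log(\sigma^2/L)}+4\gamma+o(1).$$

*Proof.* Put $m_*=L/\log(\sigma^2/L)$. Then $m_*\to\infty$ and $m_*=o(\sigma^2)$. Fix $\eta\in(0,1)$. For integers $m\sim(1\pm\eta)m_*$ and any constant $A>0$,

$$(Am/\sigma^2)^m=\exp\big(-(1\pm\eta+o(1))L\big).$$

With the plus sign, Theorem 3 shows that $n/\sigma^2=4H_m+o(1)$ suffices. With the minus sign, Theorem 4 rules out $n/\sigma^2\le4H_{m+1}-\eta$. Use $H_m=\log m+\gamma+o(1)$ and let $\eta\to0$. □

### 5.2 Identically Distributed Contributions

It is essential that the participants behave differently.

**Theorem 5.** *Let $\sigma\ge5$ and $\rho=n/\sigma^2\ge1$. If a sum of $n$ identically distributed contributions is within $\delta$ of a $\sigma$-Gaussian, then $\delta+e^{-\sigma^2}\ge n^{-C\rho}$.*

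*Proof.* We may assume that $\delta'$ in (8) is at most $1/4$. Let $\chi(t)=\mathbb E\cos(t(X_1-X_2))$, so that $\chi^n=|\varphi|^2$ for real $t$. Taking logarithms in (8) shows that $|\chi(t)-e^{-t^2/\rho}|\le C\delta'$ for $|t|\le1/\sigma$.

For complex $t$ we have $|\chi(t)|\le e^{|t|}$. So the function $F(z)=\chi(4\rho z)-e^{-16\rho z^2}$ is bounded by $B=2e^{16\rho}$ on the unit disc, and $|F(i/2)|\ge e^{4\rho}-e^{2\rho}\ge1$. Lemma 2, with $a=1/(4\rho\sigma)$ and $d=\lceil30\rho\rceil$, gives

$$1\le\sum_k|F_k|2^{-k}\le2\cdot9^d\left(C\delta'a^{-d}+2Ba^{d+1}\right)+2^{-d}B.$$

As $9a<1/2$, the terms containing $B$ total at most $2^{1-d}B<1/2$. Hence $\delta'\ge c(a/9)^d\ge n^{-C\rho}$. □

In the setting of Corollary 3, identically distributed contributions therefore need $\rho=\Omega(L/\log n)$.

## 6 Generalizations

### 6.1 When Some Participants Are Faulty

The range check limits the effect of $t$ faulty coins on the answer to $t$ units. For privacy, we would also like the honest coins to supply Gaussian noise on their own. This can be arranged when the faulty set is fixed before the biases are assigned.

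By (6), there is a *block* of $b=\lceil4(m+1)(H_m+1)\rceil$ coins with variance $m+1$ and vanishing cumulants of orders $3,\dots,2m+1$. Use $N$ copies of it, so that $n=Nb$, $\sigma^2=N(m+1)$ and $\rho\le4H_m+5$. Assign the $n$ biases by a public, uniformly random permutation.

Fix $0<\eta<1-t/n$. Each of the $b$ positions in the block is held by $N$ participants. By Hoeffding's inequality for sampling without replacement [8], at least $N'=\lceil(1-t/n-\eta)N\rceil$ of them are honest, except with probability $e^{-2\eta^2N}$. So, except with probability $be^{-2\eta^2N}$, the honest participants hold $N'$ complete blocks.

By Lemma 5, the sum of these blocks is within $(C/N')^m$ of a discrete $\sigma'$-Gaussian with $\sigma'^2\ge(1-t/n-\eta)\sigma^2$. With non-malleable sharing as in [5], the rest of the noise is independent of this sum, given the permutation. Adding it is therefore post-processing of the Gaussian mechanism.

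This argument does not cover an adversary who chooses whom to corrupt after seeing the biases, which the adaptive model of [5] would allow.

### 6.2 Beyond Gaussian Noise

At the level of cumulants, one bit per participant suffices for any range-checked noise. Given contributions $X_1,\dots,X_n$, apply Lemma 4 to $\sum_j\nu_{X_j}+(m+1)\lambda_{2m+1}$, padded with mass at 0 to make its total integral. This yields $n+\lceil4(m+1)H_{2m+1}\rceil$ coins. Their sum has the same cumulants as $S$ in orders $3,\dots,2m+1$, and its variance is larger by only $m+1$.

## 7 Summary of Results

We have determined what a range check costs when Gaussian noise is assembled from independent contributions. The attainable error improves by a factor of order $n$ each time $n/\sigma^2$ passes four times a harmonic number, and Binomial noise sits at the first of these thresholds. When $\log\sigma\ll\log(1/\delta)\ll\sigma^2$, error $\delta$ needs a ratio $n/\sigma^2$ that is only doubly logarithmic in $1/\delta$, and we have found that ratio up to $o(1)$.

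The construction and the lower bound meet because, as far as cumulants can tell, every bounded contribution is a population of coins, and Gauss quadrature gives the smallest population with Gaussian cumulants up to a given order. We have not determined the exact rate at a general threshold, or the trade-off when $\log(1/\delta)$ is of order $\sigma^2$ or larger.

## References

1. N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, and H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. In *NeurIPS*, 2018.
2. L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, 1992.
3. C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020.
4. J. Champion, a. shelat, and J. Ullman. Securely sampling biased coins with applications to differential privacy. In *ACM CCS*, 2019.
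5. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *Eurocrypt*, 2006.
6. Y. Fu and T. Wang. Revisiting continuous noise sampling for multi-party differential privacy. arXiv:2608.27766, 2026.
7. P. Hall and A. D. Barbour. Reversing the Berry–Esseen inequality. *Proc. Amer. Math. Soc.*, 90, 1984.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
9. S. G. G. Johnston. A fast Berry–Esseen theorem under minimal density assumptions. arXiv:2305.18138, 2023.
10. P. Kairouz, Z. Liu, and T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. In *ICML*, 2021.
11. D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.*, 367, 2015. Numbering as in arXiv:1112.4900.
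12. A. W. Kemp. Characterizations of a discrete normal distribution. *J. Statist. Plann. Inference*, 63, 1997.
13. B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. arXiv:1002.3970, 2010.
14. V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
15. A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
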